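\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{assumptionA}{Assumption A}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf R}
\newcommand{\D}{\mathsf D}
\newcommand{\eps}{\varepsilon}
\newcommand{\kk}{\mathsf k}
\newcommand{\rr}{\mathsf r}
\newcommand{\dd}{\mathsf d}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\OO}{\mathcal O}
\newcommand{\Res}{\mathcal R}
\newcommand{\reg}{\mathrm{reg}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

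\title{Taylor-like topological expansions\\ for merging holes and pinching necks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Topological derivatives describe the creation of a small hole. A level set function also changes the topology of a shape at saddle points, where two holes merge or a neck pinches off. We compute the topological expansion for these changes. The state solves a two-phase conductivity equation with positive constant conductivities, and the cost is a linear-quadratic integral of the state. The interface is the zero set of a smooth function with parameter $t$, and it passes through finitely many nondegenerate interior critical points.

In dimension two the volume of a hole is replaced by a signed power of the critical value, with an explicit exponent in $(0,1)$. Up to an error $O(|t|)$ the cost is a rational function of these variables. One formula holds before and after the change and for any number of simultaneous saddles.

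In dimension three we determine all terms larger than $O(|t|)$. Their constants are connection coefficients of Lam\'e's equation. We deduce that the cost is differentiable at every such topological change, for all data, if and only if the ratio of the conductivities is below an explicit constant $K_*\approx3.96$. In dimension four and higher it is differentiable for every ratio.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\D\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain. We study the cost functional
\begin{equation}\label{eq:J}
 J(\Omega)=\int_\D w_1u_\Omega+w_2u_\Omega^2\;dx ,
\end{equation}
where $u_\Omega\in H^1(\D)$ solves
\begin{equation}\label{eq:state}
 -\Div(\beta_\Omega\nabla u_\Omega)=f\quad\text{in }\D,\qquad u_\Omega=g\quad\text{on }\partial\D .
\end{equation}
Here $f,w_1,w_2\in L^\infty(\D)$ and $g\in H^1(\D)\cap L^\infty(\D)$. The coefficient $\beta_\Omega$ equals $\beta_1$ in $\Omega$ and $\beta_2$ elsewhere, where $\beta_1\ne\beta_2$ are positive constants. We call $K:=\max(\beta_1/\beta_2,\beta_2/\beta_1)$ the contrast, and a component of either phase a hole. The compliance has the form \eqref{eq:J}, and so does the $L^2$ tracking functional up to a constant.

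The response of such functionals to a new small hole is well understood; see \cite{SZ,GGM,Am} for the first order and \cite{HLN,BGS} for higher orders. Sturm \cite{St} recently treated several simultaneous holes in the source term. He showed that in the plane the second order expansion is a Taylor formula in the volumes of the holes, whose coefficients follow from the chain rule applied to topological state derivatives. He also showed that this pattern changes in dimension three.

In these results the holes stay apart. In a level set method \cite{AJT,AA} they do not. Along a generic one-parameter family of level set functions, the topology changes in the interior of $\D$ only at nondegenerate critical points. An extremum creates or removes a hole. A saddle joins two holes or cuts a neck. We ask what replaces the Taylor formula of \cite{St} at a saddle, and whether the cost is differentiable there at all.

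The closest earlier work is by Laurain \cite{La}, who expands volume and boundary integrals of given functions under splitting and merging. The thin ligaments of \cite{NS,Da} join distant points and are a different perturbation. Discretised and smoothed level set changes are treated in \cite{GG,RAJ}, and the spectrum of a nearly touching bowtie in \cite{BDTZ}. The singular exponents of crossing interfaces go back to \cite{PS,Ke}. The theory of perturbed conical points \cite{MNP,DTV} predicts the order of our leading term, with a constant defined through an unbounded problem. From that theory we borrow dual singular functions and the formula for intensity coefficients. Confocal coordinates are classical \cite{Ho}, and they were used for a rounded dielectric wedge in \cite{Dav}. We know of no earlier expansion of a functional constrained by \eqref{eq:state} at a saddle.

\paragraph{Main contributions}
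\begin{itemize}
\item a closed formula for the topological derivative of merging in the plane
\item a Taylor-like expansion with multiple saddles in the plane, summed to all orders above the remainder $O(|t|)$
\item the expansion with remainder $O(|t|)$ at any nondegenerate saddle in dimension three
\item the exact range of contrasts for which the cost is always differentiable at such changes
\end{itemize}

\subsection{Overview of the results}

The following assumption holds throughout.

\begin{assumptionA}
Let $\psi\in C^\infty(\R^d\times\R^N)$, $\Omega_t:=\{x\in\D:\psi(x,t)<0\}$ and $\Omega:=\Omega_0$. The function $\psi(\cdot,0)$ has no zero on $\partial\D$. Its Hessian is invertible at every \emph{critical zero}, that is, at every point of $\D$ where $\psi(\cdot,0)$ and its gradient vanish. There is at least one critical zero.
\end{assumptionA}

The critical zeros are finite in number. Those with definite Hessian are called \emph{extremal points}. The others are the \emph{saddles} $x_1,\dots,x_n$. For small $t$ the function $\psi(\cdot,t)$ has exactly one critical point near $x_i$. We write $-\tau_i(t)$ for its critical value, so that $\tau_i(t)=-\partial_t\psi(x_i,0)\,t+O(|t|^2)$. We set $u_t:=u_{\Omega_t}$ and $u:=u_\Omega$. The adjoint $p\in H_0^1(\D)$ solves
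\begin{equation}\label{eq:adjoint}
 -\Div(\beta_\Omega\nabla p)=w_1+2w_2u\quad\text{in }\D .
\end{equation}

\subsubsection{Merging holes in dimension two}
At $x_i$ two branches of $\partial\Omega$ cross. Let $2\omega_i$ be the opening angle of the two sectors filled by the better conductor, and let $\lambda_i\in(0,1)$ solve
\begin{equation}\label{eq:lambda}
 K\tan(\lambda_i\omega_i)\tan\big(\lambda_i(\tfrac\pi2-\omega_i)\big)=1 .
\end{equation}
In polar coordinates around $x_i$ the state behaves like $u(x_i)+\kk_i(u)r^{\lambda_i}\Theta_i(\theta)$, with an angular function normalised in Section~\ref{sec:exp}. The same holds for $p$. With the eigenvalues $h_{i1},h_{i2}$ of $\nabla_x^2\psi(x_i,0)$ we put
\begin{equation}\label{eq:s2d}
 s_i:=-\sgn\big((\beta_1-\beta_2)\tau_i\big)\left(\frac{|\tau_i|}{2|h_{i1}|}+\frac{|\tau_i|}{2|h_{i2}|}\right)^{\lambda_i}.
\end{equation}
These numbers take the place of the volumes. Theorem~\ref{thm:J2} shows that $J(\Omega_t)$ is a rational function of $s=(s_1,\dots,s_n)$ up to $O(|t|)$. In particular,
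\[
 J(\Omega_t)=J(\Omega)+\sum_i 2\lambda_i\kk_i(u)\kk_i(p)\,s_i+\frac12\sum_{i,l}D^2_{il}J\,s_is_l+O(|s|^3+|t|),
\]
where $D^2_{il}J$ is given by the chain rule, as in \cite{St}. The error $O(|t|)$ is the size of an ordinary shape variation.

\subsubsection{Pinching necks in dimension three and higher}
For $d=3$ the interface is asymptotic to a quadric cone at each saddle. Only the singular exponents $\lambda_j\le\frac12$ of these cones contribute:
\[
 J(\Omega_t)=J(\Omega)+\sum_{\lambda_j\le1/2}(2\lambda_j+1)\,\kk_j(u)\kk_j(p)\,s_j+O(|t|).
\]
Here $s_j$ is a nonzero multiple of $|\tau|^{\lambda_j+1/2}$ if $\lambda_j<\frac12$, and a multiple of $\tau\ln|\tau|$ if $\lambda_j=\frac12$ (Theorem~\ref{thm:J3}). The sum is empty for every cone exactly when $K<K_*$, where
\begin{equation}\label{eq:Kstar}
 K_*:=\min_{0<z<1}\frac{P(z)Q'(z)}{P'(z)Q(z)} .
\end{equation}
The functions $P$ and $Q$ solve Legendre's equation $((1-z^2)y')'+\frac34y=0$. The first is regular at $z=1$ with $P(1)=1$, and the second is odd with $Q'(0)=1$. Numerically $K_*\approx3.96$. Theorem~\ref{thm:threshold} shows that $K_*$ is the threshold for differentiability at $t=0$. For $d\ge4$ the cost is differentiable at $t=0$ for every contrast (Theorem~\ref{thm:diff}).

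\paragraph{Notation}
We write $B_r$ for the ball of radius $r$ around $0$, $S$ for the unit sphere, and $y=r\theta$ for polar coordinates. The distance to the set of critical zeros is $\rr(x)$. The pull-back of a matrix field $a$ is $\Phi^*a:=|\det D\Phi|\,D\Phi^{-1}(a\circ\Phi)D\Phi^{-T}$. When one saddle is fixed we write $\tau=\tau_i(t)$ and $\eps:=|\tau|^{1/2}\le C|t|^{1/2}$. For $d\in\{2,3\}$ we set $\kappa:=4-d$. The parameter $t$ is small, and constants do not depend on it.

\section{Singular exponents and normal form at a saddle}

Fix a saddle. In principal axes the quadratic part of $\psi(\cdot,0)$ is
\[
 q(y)=\sum_{k=1}^d y_k^2/b_k ,
\]
where the numbers $2/b_k$ are the eigenvalues of the Hessian. Let $\beta^\tau$ be equal to $\beta_1$ on $\{q<\tau\}$ and to $\beta_2$ elsewhere in $\R^d$. Let $\sigma$ be the restriction of $\beta^0$ to $S$.

\subsection{Singular exponents}\label{sec:exp}
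Let $d\in\{2,3\}$. We call $\lambda>0$ an \emph{exponent} of the saddle if some $\Theta\in H^1(S)\setminus\{0\}$ satisfies
\begin{equation}\label{eq:eig}
 \int_S\sigma\nabla\Theta\cdot\nabla\Xi=\mu\int_S\sigma\Theta\,\Xi\quad\text{for all }\Xi\in H^1(S),\qquad \mu=\lambda(\lambda+d-2).
\end{equation}
The interface on $S$ is smooth, so $\Theta$ is Lipschitz and smooth up to the interface from both sides. The functions
\[
 U:=r^\lambda\Theta,\qquad Z:=r^{2-d-\lambda}\Theta
\]
solve $\Div(\beta^0\nabla\,\cdot\,)=0$ in $\R^d$ and in $\R^d\setminus\{0\}$, respectively. Since $\sigma$ is even in every coordinate, each eigenspace splits into \emph{parity classes} of functions which are even or odd in each coordinate.

\begin{lemma}\label{lem:exp2}
For $d=2$ there is exactly one exponent in $(0,1]$. It is simple, it is smaller than $1$, and it solves \eqref{eq:lambda}.
\end{lemma}
\begin{proof}
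In a parity class, $\Theta$ is a sine or a cosine of $\lambda$ times the angle to the bisector in each sector, up to a factor. For $0<\lambda\le1$ the numbers $a=\tan\lambda\omega$ and $a'=\tan\lambda(\frac\pi2-\omega)$ are positive. The transmission conditions of the four classes are $Ka=-a'$, $Ka'=-a$, $aa'=K$ and $Kaa'=1$. The product $aa'$ increases strictly from $0$ to $1$ on $(0,1]$. Since $K>1$, only the last equation has a root. This root is unique and smaller than $1$.
\end{proof}

For $d=3$ let $(L_1,L_2,L_3):=\theta\times\nabla$ be the rotation fields on $S$.

\begin{lemma}\label{lem:joint}
For $d=3$ each parity class of each eigenspace of \eqref{eq:eig} has a basis, orthonormal in $L^2(S,\sigma)$, whose elements satisfy
\begin{equation}\label{eq:nu}
 \int_S\sigma\sum_kb_kL_k\Theta\,L_k\Xi=\nu\int_S\sigma\Theta\,\Xi\quad\text{for all }\Xi\in H^1(S)
\end{equation}
with a number $\nu=\nu(\Theta)$.
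\end{lemma}
\begin{proof}
If two of the $b_k$ agree, say $b_1=b_2$, then $\sigma$ is axially symmetric. An eigenfunction of azimuthal order $l$ satisfies \eqref{eq:nu} with
\begin{equation}\label{eq:nuaxi}
 \nu=b_1\mu+(b_3-b_1)l^2 .
\end{equation}

Now let $b_1<b_2<b_3$ and $\mathsf B=\diag(b_k)$. The sphero-conal coordinates $\xi_1\in(b_1,b_2)$ and $\xi_2\in(b_2,b_3)$ are defined on an open octant of $S$ by
\[
 \sum_k\frac{\theta_k^2}{b_k-\xi}=\frac{(\xi_1-\xi)(\xi_2-\xi)}{(b_1-\xi)(b_2-\xi)(b_3-\xi)}\qquad\text{for all }\xi .
\]
Taking $\xi=0$ gives $q(\theta)=\xi_1\xi_2/(b_1b_2b_3)$. Only one of the two intervals contains $0$. Hence $\sigma=\sigma_1(\xi_1)\sigma_2(\xi_2)$, with one factor equal to $1$.

The vectors $\partial\theta/\partial\xi_l=-\frac12(\mathsf B-\xi_l)^{-1}\theta$ are eigenvectors of the compression of $\mathsf B$ to $\theta^\perp$, with eigenvalues $\xi_l$. Put $d\eta_l=\frac12\prod_k|b_k-\xi_l|^{-1/2}d\xi_l$. The octant becomes a bounded rectangle with metric $(\xi_2-\xi_1)(d\eta_1^2+d\eta_2^2)$. The cross product with $\theta$ exchanges the two eigendirections. So, on the octant, the left sides of \eqref{eq:eig} and \eqref{eq:nu} are
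\[
 \int\sigma(\partial_1\Theta\,\partial_1\Xi+\partial_2\Theta\,\partial_2\Xi)\,d\eta
 \quad\text{and}\quad
 \int\sigma(\xi_2\,\partial_1\Theta\,\partial_1\Xi+\xi_1\,\partial_2\Theta\,\partial_2\Xi)\,d\eta .
\]
A parity class prescribes a Dirichlet or a natural condition on each side of the rectangle. Equation \eqref{eq:eig} becomes $(\Lambda_1+\Lambda_2)\Theta=0$ with
\[
 \Lambda_1=-\sigma_1^{-1}\partial_1\sigma_1\partial_1+\mu\xi_1,\qquad
 \Lambda_2=-\sigma_2^{-1}\partial_2\sigma_2\partial_2-\mu\xi_2 .
\]
These are regular Sturm--Liouville operators in different variables. The kernel of their sum is therefore spanned by products $E_1(\eta_1)E_2(\eta_2)$ with $\Lambda_1E_1=\nu E_1$ and $\Lambda_2E_2=-\nu E_2$. Such a product satisfies \eqref{eq:nu}, by partial integration and the identity
\[
 \xi_2(\nu-\mu\xi_1)+\xi_1(\mu\xi_2-\nu)=\nu(\xi_2-\xi_1).
\]
Test functions of another parity give zero on both sides. Solutions of \eqref{eq:nu} with different $\nu$ are orthogonal, and we orthonormalise those with equal $\nu$.
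\end{proof}

\begin{definition}
At each saddle fix eigenfunctions of definite parity which form an orthonormal basis of $L^2(S,\sigma)$. For $d=3$ choose them as in Lemma~\ref{lem:joint}, and of definite azimuthal order if the cone is circular. A \emph{mode} $j$ consists of a saddle and a basis function $\Theta_j$ with exponent $0<\lambda_j<\kappa$. We set
\[
 \alpha_j:=\lambda_j+\tfrac d2-1
\]
and call the mode \emph{singular} if $\alpha_j\le1$.
\end{definition}

There are finitely many modes. For $d=2$ the saddle $x_i$ has exactly one singular mode, which we also label $i$. We fix $\delta\in(0,\frac14)$ such that $2\delta<\lambda_j<\kappa-\delta$ for all modes.

\subsection{Normal form and change of variables}

\begin{lemma}\label{lem:chart}
At each saddle there are charts $T_t$ on a fixed ball around $0$, smooth in $(y,t)$, such that $T_0(0)=x_i$, the matrix $DT_0(0)$ is orthogonal, and $\psi(T_t(y),t)$ has the sign of $q(y)-\tau$. For $d\in\{2,3\}$ they can be chosen so that $A_t:=T_t^*I$ satisfies $A_0=I+O(r^\kappa)$.
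\end{lemma}
\begin{proof}
The Morse lemma with parameters gives $\psi(T_t(y),t)=q(y)-\tau$. This suffices unless $d=2$. In that case we make $T_0$ conformal to second order. In principal axes write $T_0(y)=x_i+y+Y(y)+O(r^3)$ with a quadratic vector field $Y$. For $c,e\in\R^2$ put
\[
 Y_\tau(y):=\tfrac12(e\cdot\nabla q(y))\,y-\tau e+(q(y)-\tau)\,c .
\]
Then $Y_\tau\cdot\nabla q=(q-\tau)\,(e+c)\cdot\nabla q$, so the flow of $Y_\tau$ preserves the sign of $q-\tau$.

The fields $Y_0$ are tangent to the two lines $\{q=0\}$. Restriction to these lines shows that $Y_0=0$ forces $e=0$, and then $c=0$. So these fields form a space of dimension four. In complex notation, the field $\gamma z^2$ is tangent to the line of angle $\phi$ only if $\gamma e^{\mathrm i\phi}$ is real. It is tangent to both lines only if $\gamma=0$. The quadratic fields form a space of dimension six, and hence $Y=Y_0+\gamma z^2$ for suitable $c,e,\gamma$.

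Compose $T_t$ with the flow of $Y_\tau$ at time $-1$. The new chart satisfies $T_0(z)=x_i+z+\gamma z^2+O(r^3)$, which gives $A_0=I+O(r^2)$.
\end{proof}

The main tool is the map
\begin{equation}\label{eq:ivory}
 I_\tau(r\theta):=\big(\sqrt{r^2+\tau b_k}\;\theta_k\big)_{k=1}^d ,\qquad\text{which satisfies}\quad q(I_\tau(y))=q(y)+\tau .
\end{equation}
It sends spheres to confocal ellipsoids, and the cone $\{q=0\}$ into the hyperboloid $\{q=\tau\}$. Let $\vartheta$ be smooth, zero on $[0,1]$ and one on $[2,\infty)$. For a large constant $L$ put
\[
 X_\tau(y):=y+\vartheta\Big(\frac r{L\eps}\Big)\big(I_\tau(y)-y\big),\qquad X_0:=\mathrm{id},\qquad \hat a_\tau:=X_\tau^*(\beta^\tau I).
\]
Then $|DX_\tau-I|\le CL^{-2}$, so $X_\tau$ is a diffeomorphism of $\R^d$. Moreover,
\begin{equation}\label{eq:X}
 |X_\tau-\mathrm{id}|\le\frac{C|\tau|}{r+\eps},\qquad |DX_\tau-I|\le\frac{C|\tau|}{(r+\eps)^2},\qquad
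 \beta^\tau\circ X_\tau=\beta^0\ \text{ for }r\ge2L\eps .
\end{equation}

From now on, functions near a saddle are written in the coordinate $y=T_0^{-1}(x)\in B_{r_0}$, with $r_0$ small and fixed. A coefficient $a$ is then replaced by $T_0^*a$ without change of name. Integrals with $dx$ refer to the original variable.

\begin{lemma}\label{lem:Phi}
There are diffeomorphisms $\Phi_t$ of $\D$, equal to the identity near $\partial\D$ and for $t=0$, with the following properties. Put $a_t:=\Phi_t^*(\beta_{\Omega_t}I)$ and $\dd_t:=|t|/(\rr+|t|^{1/2})$.
\begin{itemize}
\item[(a)] Outside any fixed neighbourhood of the critical zeros, and for $t$ small, $\Phi_t(x)$ is smooth in $(x,t)$ and $\beta_{\Omega_t}\circ\Phi_t=\beta_\Omega$. The $a_t$ are uniformly elliptic and $|a_t-a_0|\le C\min(1,|t|\rr^{-2})$. Near an extremal point, $a_t=a_0$ for $\rr\ge C|t|^{1/2}$.
\item[(b)] We have $|\Phi_t^{-1}-\mathrm{id}|\le C\dd_t$. For $\varphi\in H^1(\D)$ and $m\in\{1,2\}$,
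\[
 \|\varphi\circ\Phi_t^{-1}-\varphi\|_{L^m(\D)}\le C\|\dd_t\nabla\varphi\|_{L^m(\D)} .
\]
\item[(c)] Let $d\in\{2,3\}$. In each chart, $a_t=a_0+(\hat a_\tau-\hat a_0)+e_t$ with
\[
 |a_0-\hat a_0|\le Cr^\kappa,\qquad |\hat a_\tau-\hat a_0|\le\frac{C|\tau|}{(r+\eps)^2},\qquad |e_t|\le C|t|+C|\tau|(r+\eps)^{\kappa-2}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Near a saddle take $T_t\circ X_\tau\circ T_0^{-1}$. On $r_0\le r\le3r_0$ this map is smooth in $t$, equals the identity at $t=0$, and sends each phase of $\Omega$ into the same phase of $\Omega_t$. Cut its displacement off between $2r_0$ and $3r_0$, and call the resulting global map $\tilde\Phi_t$. Outside the balls $B_{r_0}$ and away from the extremal points, $\tilde\Phi_t^{-1}(\{\psi(\cdot,t)=0\})$ is a normal graph over $\{\psi(\cdot,0)=0\}$. Its height is smooth and vanishes for $t=0$ and for $r\le2r_0$. Extend this normal displacement with a fixed cutoff to a diffeomorphism $N_t$, and put $\Phi_t:=\tilde\Phi_t\circ N_t$. Near the extremal points $\Phi_t$ is the identity.

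\emph{ad (a):} In a chart we have $a_t=X_\tau^*(\beta^\tau A_t)$, and \eqref{eq:X} gives the bound. Near an extremal point the sign of $\psi$ can only change where $|\psi(x,0)|\le C|t|$.

\emph{ad (b):} By \eqref{eq:X}, $|\Phi_t-\mathrm{id}|\le C\dd_t\le C|t|^{1/2}$. Over such a distance $\dd_t$ changes by a bounded factor, so the same bound holds for $\Phi_t^{-1}$. For large $L$ and small $t$ we have $|D\Phi_t^{-1}-I|\le\frac12$. The maps $\mathrm{id}+\varsigma(\Phi_t^{-1}-\mathrm{id})$, $0\le\varsigma\le1$, are then uniformly bi-Lipschitz maps of $\D$ onto itself. Integrate $\nabla\varphi$ along this homotopy and change variables.

\emph{ad (c):} We have $a_0-\hat a_0=\beta^0(A_0-I)$ and $e_t=X_\tau^*(\beta^\tau(A_t-I))-\beta^0(A_0-I)$. For $r\le2L\eps$ both terms of $e_t$ are $O(|t|+\eps^\kappa)$. For $r\ge2L\eps$ use \eqref{eq:X} together with $A_t-A_0=O(|t|)$, $A_0-I=O(r^\kappa)$ and $\nabla A_0=O(r^{\kappa-1})$. The bound for $\hat a_\tau-\hat a_0$ also follows from \eqref{eq:X}.
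\end{proof}

\subsection{Auxiliary results: intensity coefficients}
Let $d\in\{2,3\}$. In a chart we write $F=\OO(r^a)$ if the root mean square of $F$ over $B_{2r}\setminus B_r$ is at most $Cr^a$ for $0<r\le r_0/2$. We write $F=\OO_\eps(r^a)$ if this holds for $r\ge\eps$ and the root mean square over $B_\eps$ is at most $C\eps^a$. For $a>-d/2$ the first property implies the second. For $\eps=0$ they are the same by convention.

\begin{lemma}\label{lem:kondratiev}
Let $0<\gamma<\gamma_0\le\kappa$. Let $v\in H^1(B_{r_0})$ solve $-\Div(a_0\nabla v)=h+\Div F$ with $h$ bounded and $F=\OO(r^{\gamma_0-1})$. Then there are unique numbers $\kk_j(v)$ such that
\begin{equation}\label{eq:decomp}
 v=\mathrm{const}+\sum_{\lambda_j<\gamma}\kk_j(v)U_j+\hat v,\qquad \hat v=\OO(r^\gamma),\quad\nabla\hat v=\OO(r^{\gamma-1}).
\end{equation}
The sum runs over the modes of the saddle. All terms are controlled by $\|v\|_{H^1}$ and the bounds for $h$ and $F$.
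\end{lemma}
\begin{proof}
This is Kondrat'ev's argument \cite{Ko}. A bounded function is the divergence of a field of size $O(r)$, so we may take $h=0$.

Suppose first that $a_0=\hat a_0$. Let $\Lambda$ be the self-adjoint operator of \eqref{eq:eig}. After a cutoff, the Mellin transform in $r$ turns the equation into one with operator $\Lambda-z(z+d-2)$, whose right side is holomorphic for $\operatorname{Re}z<\gamma_0$. Since $v\in H^1$, it can be inverted on the line $\operatorname{Re}z=-\frac12$ if $d=3$, and on a line slightly to the left of $0$ if $d=2$. Move this line to a pole-free line between $\gamma$ and $\gamma_0$. The residues give a constant and multiples of the $U_j$. For $d=2$ a term $\ln r$ is excluded by $v\in H^1$. The spectral theorem for $\Lambda$ and Parseval's identity bound the rest. Terms with $\lambda_j\ge\gamma$ are absorbed into $\hat v$.

In general we add $(a_0-\hat a_0)\nabla v=\OO(r^{\kappa-d/2})$ to $F$. For $d=2$ this field is already $\OO(r^{\kappa-1})$. For $d=3$ a first application gives $\nabla v=\OO(r^{-1})$, after which the field is $\OO(r^{\kappa-1})$ as well. Uniqueness follows from the orthogonality of the $\Theta_j$.
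\end{proof}

Let $\chi$ be a radial cutoff supported in $B_{r_0}$ and equal to one on $B_{r_0/2}$. Define
\begin{equation}\label{eq:b}
 \fb(W,\varphi):=\int_{B_{r_0}}\beta^0\nabla\chi\cdot(W\nabla\varphi-\varphi\nabla W)+(a_0-\hat a_0)\nabla(\chi W)\cdot\nabla\varphi\;dy .
\end{equation}
The same integral over $B_{r_0}\setminus B_\eps$ is denoted by $\fb^\eps(W,\varphi)$.

\begin{lemma}\label{lem:coeff}
Let $v\in H^1(\D)$ solve $-\Div(\beta_\Omega\nabla v)=w\in L^\infty(\D)$. For every mode,
\[
 \int_\D w\,\chi Z_j\,dx-\fb(Z_j,v)=2\alpha_j\kk_j(v).
\]
\end{lemma}
\begin{proof}
Use \eqref{eq:decomp} with $\gamma=\kappa-\delta$. Then $\nabla v=\OO(r^{2\delta-1})$, and $\fb(Z_j,v)$ converges absolutely because $\lambda_j<\kappa$. Let $\eta=\vartheta(r/\varrho)$. Test the equation of $v$ with $\eta\chi Z_j$, test that of $Z_j$ with $\eta\chi v$, and subtract. The term containing both $a_0-\hat a_0$ and $\nabla\eta$ is $O(\varrho^{\kappa-\lambda_j})$. So the left side of the claim equals
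\[
 \lim_{\varrho\to0}\int\beta^0\,\partial_r\eta\,(Z_j\partial_rv-v\,\partial_rZ_j)\,dy .
\]
Insert \eqref{eq:decomp}. The constant and the other modes drop out by orthogonality. The mode $j$ gives $(2\lambda_j+d-2)\kk_j(v)$, and $\hat v$ gives $O(\varrho^{\kappa-\delta-\lambda_j})\to0$.
\end{proof}

\section{Explicit solution of the inner problem}

Let $d\in\{2,3\}$. For a new hole, the inner problem is an ellipsoid in a uniform field. At a saddle it is a hyperboloid in the singular field $U_j$. We show that this problem separates, so that different modes do not interact.

Let $\tau\ne0$ and $\rho_*:=-\min_k\tau b_k>0$. For $\rho=r^2>\rho_*$ put $m_k:=\sqrt{\rho+\tau b_k}$ and $\Pi:=m_1\cdots m_d$. The map \eqref{eq:ivory} reads $x_k=m_k\theta_k$. It is a diffeomorphism of $(\rho_*,\infty)\times S$ onto $\R^d\setminus\Sigma$, where $\Sigma$ is the degenerate ellipsoid $\rho=\rho_*$.

\begin{lemma}\label{lem:sep}
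Let $\Theta$ belong to a mode. The function $V=R(\rho)\Theta(\theta)$ solves $\Div(\beta^\tau\nabla V)=0$ in $\R^d\setminus\Sigma$ if
\begin{equation}\label{eq:ode}
 4\Pi(\Pi R')'=\begin{cases}\mu R&\text{for }d=2,\\ (\mu\rho+\tau\nu)R&\text{for }d=3.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
Put $n_k:=\theta_k/m_k$ and $L_{kl}:=\theta_k\partial_{\theta_l}-\theta_l\partial_{\theta_k}$. Then $dx=\frac12\Pi|n|^2d\rho\,d\theta$. For any function $V$ we have $2\partial_\rho V=n\cdot\nabla_xV$ and $L_{kl}V=m_km_l(n_k\partial_{x_l}V-n_l\partial_{x_k}V)$. By \eqref{eq:ivory}, $\beta^\tau(x)=\sigma(\theta)$. Lagrange's identity now gives
\begin{equation}\label{eq:energy}
 \beta^\tau|\nabla V|^2dx=\sigma\Big(2\Pi(\partial_\rho V)^2+\frac\Pi2\sum_{k<l}\frac{(L_{kl}V)^2}{m_k^2m_l^2}\Big)d\rho\,d\theta .
\end{equation}
The angular term equals $(2\Pi)^{-1}|\nabla_SV|^2$ for $d=2$, and $(2\Pi)^{-1}\sum_k(\rho+\tau b_k)(L_kV)^2$ for $d=3$. Polarise and use \eqref{eq:eig} and \eqref{eq:nu}.
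\end{proof}

For $d=3$, equation \eqref{eq:ode} is Lam\'e's equation of degree $\lambda$.

\begin{theorem}\label{thm:inner}
For each mode there is a solution $V_j^\tau=R(\rho)\Theta_j\in H^1_{\rm loc}(\R^d)$ of $\Div(\beta^\tau\nabla V)=0$ in all of $\R^d$, with $V_j^\tau(x)=\eps^{\lambda_j}V_j^{\sgn\tau}(x/\eps)$, such that $W_j:=V_j^\tau\circ X_\tau-U_j$ satisfies
\begin{equation}\label{eq:W}
 |W_j-s_jZ_j|+r|\nabla(W_j-s_jZ_j)|\le C|\tau|\,r^{\lambda_j-2}(1+|\ln r|)\qquad\text{for }r\ge2L\eps .
\end{equation}
The number $s_j$ is as follows.
\begin{itemize}
\item[(a)] If $\alpha_j>1$, then $s_j=0$.
\item[(b)] If $\alpha_j=1$, which can only happen for $d=3$, then $s_j=\frac1{16}(4\nu_j-b_1-b_2-b_3)\,\tau\ln|\tau|$.
\item[(c)] If $\alpha_j<1$, then $s_j=M_j^\pm|\tau|^{\alpha_j}$ for $\pm\tau>0$. The constant $M_j^\pm$ is the connection coefficient in \eqref{eq:conn} below. It is nonzero, and $s_j$ has the sign of $(\beta_2-\beta_1)\tau$.
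\item[(d)] For $d=2$ and the singular mode at $x_i$, the number $s_i$ is given by \eqref{eq:s2d}.
\end{itemize}
\end{theorem}

For $\tau=0$ we set $W_j=0$ and $s_j=0$.

\begin{proof}
We drop the index $j$ and first choose $R$ at $\rho_*$.

Suppose that exactly one $m_k$ vanishes at $\rho_*$. In the variable $m_k$, equation \eqref{eq:ode} is regular at $0$ and invariant under $m_k\mapsto-m_k$. Let $R\ne0$ be even or odd in $m_k$ according to the parity of $\Theta$ in $\theta_k$. Then $V$ is continuous across $\Sigma\subset\{x_k=0\}$, and it has finite local energy by \eqref{eq:energy}. For a smooth test function $\varphi$, the boundary term at $\rho_*$ is a multiple of $(\Pi R')(\rho_*)\int_S\sigma\Theta\,\varphi(\rho_*,\cdot)$. If $\Theta$ is even, the first factor vanishes. If $\Theta$ is odd, the second vanishes, because $\varphi(\rho_*,\cdot)$ is even in $\theta_k$. So $V$ is a solution in $\R^d$.

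If two $m_k$ vanish, then $d=3$ and $\Sigma$ is a segment. By \eqref{eq:nuaxi}, $\rho_*$ is a regular singular point with indices $\pm l/2$. We take the bounded solution. It has finite energy, and $\Sigma$ has zero capacity, so again $V$ is a solution in $\R^d$.

Infinity is a regular singular point of \eqref{eq:ode}, with leading behaviours $\rho^{\lambda/2}$ and $\rho^{\lambda/2-\alpha}$. The first one is present in $R$. Otherwise $V$ would tend to zero at infinity and vanish by the maximum principle. We normalise its coefficient to one, which gives the scaling property. The Frobenius expansion, which may be differentiated, reads
\begin{equation}\label{eq:conn}
 \rho^{-\lambda/2}R(\rho)=1+O\Big(\frac{|\tau|}\rho\Big)+
 \begin{cases}
 0&\text{if }\alpha>1,\\
 c\,(\tau/\rho)\ln(\rho/|\tau|)&\text{if }\alpha=1,\\
 M^\pm(|\tau|/\rho)^\alpha&\text{if }\alpha<1 .
 \end{cases}
\end{equation}
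Since $V\circ X_\tau=R(r^2)\Theta$ for $r\ge2L\eps$, this proves \eqref{eq:W} and (a).

\emph{ad (b):} The case $d=2$ is excluded by Lemma~\ref{lem:exp2}. So $\lambda=\frac12$ and $s=-c\,\tau\ln|\tau|$. Comparing the coefficients of $\tau\rho^{1/4}$ in \eqref{eq:ode} gives $4c=\frac14(b_1+b_2+b_3)-\nu$.

\emph{ad (c):} Let $\tau=\pm1$, $E:=V-U$ and $\beta':=\beta^\tau-\beta^0$. The function $\beta'$ is supported in the shell between the cone and the hyperboloid, where it has the sign of $(\beta_1-\beta_2)\tau$. For large $r=|x|$ the shell covers a fraction $O(r^{-2})$ of $\partial B_r$. We have $I_\tau^{-1}(x)=x+O(1/r)$, and outside the shell these two points lie on the same side of the cone. Hence $E=M^\pm Z+O(r^{\lambda-2})$, and $\nabla E=M^\pm\nabla Z+O(r^{\lambda-3})$ outside the shell. Inside it $\nabla E=O(r^{\lambda-1})$. As $\alpha<1$, the fields $\nabla E$, $\beta'\nabla U$ and $\beta'\nabla V$ are in $L^2(\R^d)$. Green's formula gives
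\[
 \int_{B_r}\beta'\nabla V\cdot\nabla U=\int_{\partial B_r}\beta^\tau U\partial_rV-\beta^0V\partial_rU=-2\alpha M^\pm+O(r^{2\alpha-2}).
\]
The field $\beta^0\nabla E+\beta'\nabla V=\beta^\tau\nabla E+\beta'\nabla U$ is divergence free and in $L^2$. It is therefore orthogonal to $\nabla E$, and
\[
 -2\alpha M^\pm=\int_{\R^d}\beta'|\nabla V|^2+\beta^0|\nabla E|^2=\int_{\R^d}\beta'|\nabla U|^2-\beta^\tau|\nabla E|^2 .
\]
In one of these two expressions both terms have the sign of $\beta'$. If it vanished, then $\nabla U=0$ in the shell. By homogeneity $U$ would vanish in one phase. It would then have zero Cauchy data in the other phase and vanish there too, which is false.

\emph{ad (d):} In the variable $\xi=\ln(m_1+m_2)$ we have $2\Pi\,\partial_\rho=\partial_\xi$, so \eqref{eq:ode} is $\partial_\xi^2R=\lambda^2R$. The even and the odd solution are
\[
 R=\Big(\frac{m_1+m_2}2\Big)^\lambda\pm\Big|\frac{m_1-m_2}2\Big|^\lambda .
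\]
Since $m_1^2-m_2^2=\tau(b_1-b_2)$, we get $|s|=(|\tau||b_1-b_2|/4)^\lambda$. Part (c) gives the sign.
\end{proof}

\begin{example}
Let $d=3$ and $b_1=b_2$. Let $\Theta$ be axially symmetric and odd in $\theta_3$, with $\lambda<\frac12$. Put $c:=|\tau(b_3-b_1)|^{1/2}$. Equation \eqref{eq:ode} is then Legendre's equation. If the hyperboloid has two sheets, $R$ is a multiple of $P_\lambda(m_3/c)$, and the behaviour of $P_\lambda$ at infinity gives
\[
 s=\frac{\Gamma(\lambda+1)\,\Gamma(-\lambda-\frac12)}{\Gamma(\lambda+\frac12)\,\Gamma(-\lambda)}\Big(\frac c2\Big)^{2\lambda+1}.
\]
If it has one sheet, $R$ is a multiple of $P_\lambda(\mathrm im_3/c)-P_\lambda(-\mathrm im_3/c)$, and this value is multiplied by $-\cot(\pi\lambda/2)$. So opening and closing a neck have effects of different size, unlike in the plane.
\end{example}

\section{Asymptotics of the state and topological state derivatives}

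For $w\in L^\infty(\D)$ put
\[
 \fa_t(v,\varphi):=\int_\D a_t\nabla v\cdot\nabla\varphi\,dx,\qquad \ell_w^t(\varphi):=\int_\D w\,(\varphi\circ\Phi_t^{-1})\,dx .
\]
The function $u^t:=u_t\circ\Phi_t$ solves $\fa_t(u^t,\cdot)=\ell_f^t$ on $H_0^1(\D)$. We denote by $p_w\in H_0^1(\D)$ the solution of $\fa_0(p_w,\cdot)=\ell_w^0$.

\subsection{Remainder estimates}

\begin{lemma}\label{lem:twosided}
Let $\tilde u\in g+H_0^1(\D)$ and $\tilde p\in H_0^1(\D)$ have the residuals $\Res_u:=\ell_f^t-\fa_t(\tilde u,\cdot)$ and $\Res_p:=\ell_w^t-\fa_t(\tilde p,\cdot)$. Then $\|u^t-\tilde u\|_{H^1}\le C\|\Res_u\|_{H^{-1}}$ and
\[
 \Big|\int_\D wu_t\,dx-\ell_w^t(\tilde u)-\Res_u(\tilde p)\Big|\le C\|\Res_u\|_{H^{-1}}\|\Res_p\|_{H^{-1}} .
\]
\end{lemma}
\begin{proof}
We have $\fa_t(u^t-\tilde u,\cdot)=\Res_u$. Hence $\ell_w^t(u^t-\tilde u)=\Res_u(\tilde p)+\Res_p(u^t-\tilde u)$, and both claims follow.
\end{proof}

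In the rest of this section $d\in\{2,3\}$.

\begin{definition}
A family $\varphi_t$ is \emph{tame} if it is bounded in $H^1(\D)$, its gradients are uniformly bounded near the extremal points, and $\nabla\varphi_t=\OO_\eps(r^{2\delta-1})$ at each saddle. A family of linear functionals on $H^1(\D)$ is \emph{negligible} if its norm is $O(|t|^{1/2})$ and its value on every tame family is $O(|t|)$.
\end{definition}

The following families are negligible.
\begin{itemize}
\item[(N1)] Functionals of norm $O(|t|)$.
\item[(N2)] The integral of $F\cdot\nabla\varphi$ over a chart, if $F=|\tau|\,\OO_\eps(r^{\kappa-3-\delta})$. Indeed $\kappa-3=1-d$, so $\|F\|_{L^2}\le C\eps^{3-d/2-\delta}\le C\eps$. On a tame family, the dyadic annulus of radius $r$ contributes $C|\tau|r^\delta$ and the ball $B_\eps$ contributes $C|\tau|\eps^\delta$.
\item[(N3)] The integral of $F\cdot\nabla\varphi$ over a ball of radius $C|t|^{1/2}$ around an extremal point, if $F$ is bounded.
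\item[(N4)] The difference $\ell_w^t-\ell_w^0$. By Lemma~\ref{lem:Phi}(b) its value is at most $C\int\dd_t|\nabla\varphi|$. Here $\dd_t\le|t|^{1/2}$, and for a tame family a dyadic annulus contributes $C|t|r^{2\delta+d-2}$.
\end{itemize}

\begin{lemma}\label{lem:residual}
Let $v=v_t$ be bounded in $H^1(\D)$, with uniformly bounded gradient near the extremal points. Suppose that at each saddle
\[
 v=\mathrm{const}+\sum_j\kk_jU_j+\hat v,\qquad \nabla\hat v=\OO_\eps(r^{\kappa-1-\delta}),
\]
with bounded numbers $\kk_j$. Then $\tilde v:=v+\sum_j\kk_j\chi W_j$ is tame, and
\begin{equation}\label{eq:res}
 \fa_t(\tilde v,\cdot)-\fa_0(v,\cdot)-\sum_js_j\kk_j\,\fb^\eps(Z_j,\cdot)
\end{equation}
is negligible. For $d=2$ the same holds with $\fb$ in place of $\fb^\eps$. Moreover,
\begin{equation}\label{eq:L1}
 \Big\|\tilde v-v-\sum_js_j\kk_j\chi Z_j\Big\|_{L^1(\D)}\le C|t| .
\end{equation}
\end{lemma}
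\begin{proof}
By scaling, $W_j=\OO_\eps(r^{\lambda_j})$ and $\nabla W_j=\OO_\eps(r^{\lambda_j-1})$. Hence $\tilde v$ is tame. Outside the charts, \eqref{eq:res} consists of terms of type (N1) and (N3). In a chart, Lemma~\ref{lem:Phi}(c) gives
\begin{align*}
 a_t\nabla\tilde v-a_0\nabla v={}&e_t\nabla\tilde v+(\hat a_\tau-\hat a_0)\nabla\hat v\\
 &+\sum_j\kk_j\Big(\chi H_j+(1-\chi)(\hat a_\tau-\hat a_0)\nabla U_j+W_j\hat a_\tau\nabla\chi+(a_0-\hat a_0)\nabla(\chi W_j)\Big),
\end{align*}
where $H_j:=\hat a_\tau\nabla(U_j+W_j)-\hat a_0\nabla U_j$. The first line on the right yields terms of type (N1) and (N2). The field $H_j$ is divergence free, so $\int\chi H_j\cdot\nabla\varphi=-\int\varphi H_j\cdot\nabla\chi$. Where $\chi\ne1$ we have $\hat a_\tau-\hat a_0=O(|t|)$. The bracket therefore yields $\fb(W_j,\cdot)$ up to (N1).

Next compare $\fb(W_j,\cdot)$ with $s_j\fb^\eps(Z_j,\cdot)$. By \eqref{eq:W}, the terms containing $\nabla\chi$ differ by (N1). The remaining fields differ by $O(|\tau|r^{\kappa-3})$ for $r\ge2L\eps$. On $B_{2L\eps}$ each of them has root mean square $O(\eps^{\kappa+\lambda_j-1}|\ln\eps|)=O(|\tau|\eps^{\kappa-3})$. So their difference is of type (N2). For $d=2$ the field $s_j(a_0-\hat a_0)\nabla Z_j$ is $O(\eps^{1+\lambda_j})$ on $B_\eps$, which is of type (N2) too.

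Finally, the $L^1$ norm of $W_j-s_jZ_j$ is $O(\eps^{\lambda_j+d}|\ln\eps|)$ on $B_{2L\eps}$. On the rest of the chart it is $O(|\tau|)$ by \eqref{eq:W}. This proves \eqref{eq:L1}.
\end{proof}

\subsection{Asymptotics in dimension two}

For $d=2$ the field $(a_0-\hat a_0)\nabla(\chi Z_i)=O(r^{1-\lambda_i})$ is bounded. Let $\zeta_i^\reg\in H_0^1(\D)$ solve $\fa_0(\zeta_i^\reg,\cdot)=-\fb(Z_i,\cdot)$. This function is bounded \cite[Theorem~8.16]{GT}. We define
\[
 \zeta_i:=\chi Z_i+\zeta_i^\reg\in L^2(\D),\qquad G_{li}:=\kk_l(\zeta_i^\reg),\qquad i,l=1,\dots,n .
\]
Thus $\zeta_i$ solves the homogeneous state equation away from $x_i$, vanishes on $\partial\D$, and has the singularity $r^{-\lambda_i}\Theta_i$. The entry $G_{ii}$ is defined by Lemma~\ref{lem:kondratiev} with $\gamma_0=2-\lambda_i>\lambda_i$. Since $\int w\zeta_i^\reg=-\fb(Z_i,p_w)$, Lemma~\ref{lem:coeff} gives
\begin{equation}\label{eq:dual}
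 \int_\D w\,\zeta_i\,dx=2\lambda_i\kk_i(p_w).
\end{equation}

\begin{theorem}\label{thm:state2}
Let $d=2$ and let Assumption A hold. Let $s_i$ be given by \eqref{eq:s2d}, $\mathsf S:=\diag(s_1,\dots,s_n)$, $\kk(u):=(\kk_i(u))_{i=1}^n$ and
\begin{equation}\label{eq:c}
 c(s):=(I-\mathsf SG)^{-1}\mathsf S\,\kk(u).
\end{equation}
Then
\[
 \Big\|u_t-u-\sum_{i=1}^nc_i(s)\,\zeta_i\Big\|_{L^1(\D)}\le C|t| .
\]
\end{theorem}
\begin{proof}
Put $v:=u+\sum_ic_i\zeta_i^\reg$. By \eqref{eq:c} we have $c_i=s_i\kk_i(v)$, and so $|c_i|\le C|s_i|$.

We check the hypothesis of Lemma~\ref{lem:residual}. Near an extremal point $\beta_\Omega$ is constant almost everywhere, so $\nabla v$ is bounded there. At $x_i$ we apply Lemma~\ref{lem:kondratiev} with $\gamma=2-\delta$ to $u$ and to $\zeta_l^\reg$ for $l\ne i$. To $\zeta_i^\reg$ we apply it with $\max(1,2-2\lambda_i)<\gamma<2-\lambda_i$, and we give the modes with $\lambda_j\ge\gamma$ the coefficient zero. This remainder is multiplied by $c_i$, and $|c_i|r^{\gamma-1}\le C\eps^{2\lambda_i}r^{\gamma-1}\le Cr$ for $r\ge\eps$. So the lemma applies.

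Let $\tilde u:=\tilde v$. On $H_0^1(\D)$ we have $\fa_0(v,\cdot)=\ell_f^0-\sum_ic_i\fb(Z_i,\cdot)$. The terms with $\fb$ therefore cancel in \eqref{eq:res}. By (N4), $\Res_u$ is the restriction of a negligible family.

Let $\|w\|_{L^\infty}\le1$. The same construction with $p_w$ in place of $u$ gives a tame $\tilde p$ with $\|\Res_p\|_{H^{-1}}\le C|t|^{1/2}$. All constants are independent of $w$. Lemma~\ref{lem:twosided}, (N4) and \eqref{eq:L1} yield
\[
 \int_\D wu_t\,dx=\int_\D w\tilde u\,dx+O(|t|)=\int_\D w\Big(u+\sum_ic_i\zeta_i\Big)dx+O(|t|).
\]
Now take the supremum over $w$.
\end{proof}

Following the terminology of \cite{St}, we give a name to the first Taylor coefficients of \eqref{eq:c}.

\begin{definition}
The first and second \emph{topological state derivatives} at the saddles are
\[
 d_iu:=\kk_i(u)\,\zeta_i,\qquad d^2_{il}u:=G_{il}\,\kk_l(u)\,\zeta_i+G_{li}\,\kk_i(u)\,\zeta_l .
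\]
\end{definition}

Then $u_t=u+\sum_is_id_iu+\frac12\sum_{i,l}s_is_ld^2_{il}u+O(|s|^3+|t|)$ in $L^1(\D)$.

\subsection{Asymptotics in dimension three}

\begin{theorem}\label{thm:state3}
Let $d=3$ and let Assumption A hold. Then $\|u_t-u\|_{L^2(\D)}^2\le C|t|$. For every $w\in L^\infty(\D)$,
\[
 \int_\D w(u_t-u)\,dx=\sum_{j\ \mathrm{singular}}2\alpha_j\,\kk_j(u)\kk_j(p_w)\,s_j+O(|t|).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:kondratiev} with $\gamma=1-\delta$, and then Lemma~\ref{lem:residual}, to $u$ and to $p_w$. This gives tame families $\tilde u$ and $\tilde p$. Up to a negligible term,
\[
 \Res_u=-\sum_js_j\kk_j(u)\,\fb^\eps(Z_j,\cdot),
\]
and likewise for $\Res_p$. A singular mode has $\lambda_j\le\frac12$, $|s_j|\le C\eps^{1+\lambda_j}$ and $(a_0-\hat a_0)\nabla Z_j=O(r^{-1-\lambda_j})$. The norm of $\fb^\eps(Z_j,\cdot)$ is thus at most $C|\ln\eps|^{1/2}$. So both residuals have norm $O(|t|^{1/2})$.

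Every mode has $2\alpha_j>1$. By \eqref{eq:conn} and scaling,
\begin{equation}\label{eq:Wcrude}
 W_j=\eps\,\OO_\eps(r^{-1}),\qquad\nabla W_j=\eps\,\OO_\eps(r^{-2}).
\end{equation}
Summing over dyadic annuli, we find for a singular mode that
\[
 |\fb^\eps(Z_j,\tilde p-p_w)|+|\fb^\eps(Z_j,p_w)-\fb(Z_j,p_w)|\le C\eps^{1-\lambda_j}.
\]
Hence $\Res_u(\tilde p)=-\sum_js_j\kk_j(u)\fb(Z_j,p_w)+O(|t|)$. Lemma~\ref{lem:twosided}, (N4) and \eqref{eq:L1} now give
\[
 \int_\D w(u_t-u)\,dx=\sum_js_j\kk_j(u)\Big(\int_\D w\chi Z_j\,dx-\fb(Z_j,p_w)\Big)+O(|t|).
\]
Lemma~\ref{lem:coeff} evaluates the bracket.

Finally, the three differences $u_t-u^t$, $u^t-\tilde u$ and $\tilde u-u$ are $O(|t|^{1/2})$ in $L^2(\D)$. This follows from Lemma~\ref{lem:Phi}(b), Lemma~\ref{lem:twosided} and \eqref{eq:Wcrude}, respectively.
\end{proof}

\section{Expansion of the cost functional with multiple saddles}

All results of this section start from the identity
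\begin{equation}\label{eq:split}
 J(\Omega_t)-J(\Omega)=\int_\D w(u_t-u)\,dx+\int_\D w_2(u_t-u)^2dx,\qquad w:=w_1+2w_2u .
\end{equation}
The states $u_t$ are uniformly bounded \cite[Theorem~8.16]{GT}. So $w\in L^\infty(\D)$, and $p_w$ is the adjoint $p$ from \eqref{eq:adjoint}.

\subsection{Taylor-like expansion in dimension two}

\begin{theorem}\label{thm:J2}
Let $d=2$ and let Assumption A hold. Let $s$ and $c=c(s)$ be given by \eqref{eq:s2d} and \eqref{eq:c}.
\begin{itemize}
\item[(a)] We have
\[
 J(\Omega_t)=J(\Omega)+\sum_i2\lambda_i\kk_i(p)\,c_i+\sum_{i,l}c_ic_l\int_\D w_2\zeta_i\zeta_l\,dx+O(|t|).
\]
\item[(b)] In particular,
\[
 J(\Omega_t)=J(\Omega)+\sum_iD_iJ\,s_i+\frac12\sum_{i,l}D^2_{il}J\,s_is_l+O(|s|^3+|t|),
\]
where
\begin{align*}
 D_iJ&=\int_\D(w_1+2w_2u)\,d_iu\,dx=2\lambda_i\kk_i(u)\kk_i(p),\\
 D^2_{il}J&=\int_\D2w_2\,d_iu\,d_lu+(w_1+2w_2u)\,d^2_{il}u\;dx .
\end{align*}
\end{itemize}
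\end{theorem}
\begin{proof}
\emph{ad (a):} Put $z:=\sum_ic_i\zeta_i$. The first integral in \eqref{eq:split} is given by Theorem~\ref{thm:state2} and \eqref{eq:dual}. Outside the balls $B_\eps$ around the saddles, $z$ and $u_t-u$ are uniformly bounded. There the integral of $|(u_t-u)^2-z^2|$ is $O(|t|)$ by Theorem~\ref{thm:state2}. Over each ball $B_\eps$, both squares have integral $O(\eps^2)$.

\emph{ad (b):} Insert $c_i=s_i\kk_i(u)+\sum_ls_iG_{il}s_l\kk_l(u)+O(|s|^3)$ into (a) and use \eqref{eq:dual}.
\end{proof}

\begin{remark}
Let $t$ be scalar and $\partial_t\psi(x_i,0)\ne0$ for all $i$. The monomial $s_{i_1}\cdots s_{i_k}$ is larger than the error $O(|t|)$ exactly when $\lambda_{i_1}+\dots+\lambda_{i_k}<1$. For a right-angled crossing, $\lambda=\frac4\pi\arctan K^{-1/2}$. The second order term is then visible if $K>3+2\sqrt2$, and the number of visible orders grows like $\sqrt K$.
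\end{remark}

\begin{corollary}
Let $d=2$ and let Assumption A hold.
\begin{itemize}
\item[(a)] Let $n=N=1$, $\partial_t\psi(x_1,0)\ne0$ and $\kk_1(u)\kk_1(p)\ne0$. Then $t\mapsto J(\Omega_t)$ has infinite slope at $0$, whatever the contrast. For the compliance ($g=0$, $w_1=f$, $w_2=0$) the last hypothesis holds for all $f$ outside a closed hyperplane of $L^\infty(\D)$.
\item[(b)] Let $c_0\in\R$. If $\Omega$ is a local minimiser of $J+c_0|\cdot|$ with respect to smooth perturbations of the level set function, then $\kk_i(u)\kk_i(p)=0$ at every saddle.
\end{itemize}
\end{corollary}
\begin{proof}
\emph{ad (a):} The first claim follows from $\lambda_1<1$. For the compliance, $p=u$ and $2\lambda_1\kk_1(u)=\int f\zeta_1$. The function $\zeta_1$ is unbounded and hence nonzero.

\emph{ad (b):} Use the family $\psi(x,0)-t\eta(x)$, where $\eta$ is smooth, equals one near $x_i$ and vanishes near the other saddles. The area changes by $O(|t\ln|t||)=o(|s_i|)$, and $s_i$ takes both signs.
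\end{proof}

\subsection{Expansion in dimension three}

\begin{theorem}\label{thm:J3}
Let $d=3$ and let Assumption A hold. With $s_j$ from Theorem~\ref{thm:inner},
\[
 J(\Omega_t)=J(\Omega)+\sum_{\lambda_j\le1/2}(2\lambda_j+1)\,\kk_j(u)\kk_j(p)\,s_j+O(|t|).
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:state3} to both terms of \eqref{eq:split}.
\end{proof}

\subsection{Differentiability and the critical contrast}

Let $\mathcal V(x):=\partial_t\Phi_t(x)|_{t=0}\,t$. This velocity field is linear in $t$ and smooth away from the critical zeros. It satisfies $|\mathcal V|\le C|t|/\rr$.

\begin{theorem}\label{thm:diff}
Let Assumption A hold. Suppose that $d\ge4$, or that $d=3$ and all exponents of all saddles exceed $\frac12$. Then $t\mapsto J(\Omega_t)$ is differentiable at $0$, and
\[
 J(\Omega_t)=J(\Omega)-\int_\D\beta_\Omega\big((\Div\mathcal V)I-D\mathcal V-D\mathcal V^T\big)\nabla u\cdot\nabla p+\mathcal V\cdot(f\nabla p+w\nabla u)\;dx+o(|t|).
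\]
\end{theorem}
\begin{proof}
For $v\in\{u,p\}$ we have $\int_{\{\rr<r\}}|\nabla v|^2\le Cr^{d-2+2\gamma}$ with some $\gamma>0$, by the De Giorgi--Nash theorem \cite[Theorem~8.24]{GT} and Caccioppoli's inequality. For $d=3$ the hypothesis and Lemma~\ref{lem:kondratiev} allow $\gamma>\frac12$. In both cases
\begin{equation}\label{eq:hardy}
 \int_\D\rr^{-2}\big(1+|\nabla u|^2+|\nabla p|^2\big)\,dx<\infty .
\end{equation}
We use Lemma~\ref{lem:twosided} with $\tilde u=u$ and $\tilde p=p$. Then $\Res_u=(\ell_f^t-\ell_f^0)-(\fa_t-\fa_0)(u,\cdot)$. Lemma~\ref{lem:Phi} and dominated convergence give
\[
 \|\Res_u\|_{H^{-1}}^2\le C|t|^2+C|t|\int_\D\min\Big(\frac{\rr^2}{|t|},\frac{|t|}{\rr^2}\Big)\frac{|\nabla u|^2}{\rr^2}\,dx=o(|t|).
\]
The same holds for $\Res_p$. Writing $u_t-u=(u^t-u)\circ\Phi_t^{-1}+(u\circ\Phi_t^{-1}-u)$, we also obtain $\|u_t-u\|_{L^2}^2=o(|t|)$. So by \eqref{eq:split},
\[
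 J(\Omega_t)-J(\Omega)=(\ell_w^t-\ell_w^0)(u)+(\ell_f^t-\ell_f^0)(p)-\int_\D(a_t-a_0)\nabla u\cdot\nabla p\,dx+o(|t|).
\]
Almost everywhere, $a_t-a_0=\beta_\Omega((\Div\mathcal V)I-D\mathcal V-D\mathcal V^T)+o(|t|)$. Since $|a_t-a_0|\le C|t|\rr^{-2}$, we can integrate this by \eqref{eq:hardy}.

The functionals $\varphi\mapsto|t|^{-1}\big((\ell_f^t-\ell_f^0)(\varphi)+\int f\,\mathcal V\cdot\nabla\varphi\big)$ are uniformly bounded on $H^1(\D)$, because $\rr^{-1}\in L^2(\D)$. They tend to zero on smooth functions by dominated convergence, and hence on all of $H^1(\D)$. The same holds with $w$ in place of $f$.
\end{proof}

It remains to decide for which contrasts a cone in $\R^3$ can have an exponent $\lambda\le\frac12$. We first record some properties of the functions in \eqref{eq:Kstar}. The odd power series of $Q$ has positive coefficients. In the series $P(z)={}_2F_1(-\frac12,\frac32;1;\frac{1-z}2)$ all coefficients after the first are negative, and $P(0)=\sqrt\pi/(\Gamma(\frac14)\Gamma(\frac54))>0$. So $P,P',Q,Q'$ are positive on $(0,1)$. The Wronskian gives
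\[
 \mathcal K(z):=\frac{P(z)Q'(z)}{P'(z)Q(z)}=1+\frac{P(0)}{(1-z^2)P'(z)Q(z)} .
\]
Since $Q(0)=0$ and $Q$ grows only logarithmically at $1$, the function $\mathcal K$ tends to infinity at both ends. Its range is therefore $[K_*,\infty)$.

The next lemma is a spherical counterpart of the weighted Wirtinger inequality of \cite{PS}. Its proof uses the level set technique of \cite{Ta,AT}.

\begin{lemma}\label{lem:iso}
If $d=3$ and $K<K_*$, then every exponent of every saddle exceeds $\frac12$.
\end{lemma}
\begin{proof}
We may assume that $\sigma$ takes the values $1$ and $K$. Put
\[
 H(z,y):=\max_{\varsigma\in\{1,K\}}\Big(\frac34\varsigma+\frac{y^2}{\varsigma(1-z^2)}\Big).
\]

\emph{Step 1: the equation $-Y'=H(z,Y)$ has a bounded solution on $[0,1)$ with $Y=O(1-z)$.}
For fixed $\varsigma$, the corresponding Riccati equation is solved by $\varsigma(1-z^2)\phi'/\phi$, where $\phi$ is any solution of Legendre's equation of degree $\frac12$. Put $\eta:=Y/\sqrt{1-z^2}$ and $\eta_0:=\sqrt{3K/4}$. The maximum in $H$ is attained at $\varsigma=K$ if $0\le\eta\le\eta_0$, and at $\varsigma=1$ if $\eta\ge\eta_0$.

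Start at $z=1$ with $Y=K(1-z^2)P'/P$. If $\eta<\eta_0$ on $(0,1)$, we are done. Otherwise let $z_0\in(0,1)$ be the largest point with $\eta=\eta_0$. For $z\le z_0$ continue $Y$ continuously by $(1-z^2)\phi'/\phi$, with $\phi(z_0)=1$. Since $K<\mathcal K(z_0)$, we have $\phi'/\phi<Q'/Q$ at $z_0$. So the constant $(1-z^2)(\phi Q'-\phi'Q)$ is positive. Hence $\phi/Q$ is decreasing and $\phi(0)>0$. Thus $\phi>0$ on $[0,z_0]$, and $Y$ is bounded.

We must check that $\eta\ge\eta_0$ on $[0,z_0]$. In the variable $\varphi=\arccos z$,
\[
 \frac{d\eta}{d\varphi}=\frac34\varsigma+\frac{\eta^2}\varsigma-\eta\cot\varphi .
\]
At $\eta=\eta_0$ the right side equals $\frac34(K+1)-\eta_0\cot\varphi$ for both values of $\varsigma$. This quantity is nonnegative at the first contact and increases with $\varphi$. So the constant $\eta_0$ is a subsolution from then on, which proves the claim.

\emph{Step 2.} Suppose that \eqref{eq:eig} has a solution $\Theta\ne0$ with $0<\mu\le\frac34$. It changes sign, and we may assume $|\{\Theta>0\}|\le2\pi$. In each phase $-\Delta_S\Theta=\mu\Theta$, so $\nabla\Theta\ne0$ almost everywhere in $\{\Theta>0\}$. For $0<h\le\bar h:=\max\Theta$ put
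\[
 z(h):=1-\frac{|\{\Theta>h\}|}{2\pi},\qquad F(h):=\frac\mu{2\pi}\int_{\{\Theta>h\}}\sigma\Theta,\qquad
 \langle v\rangle:=\frac1{2\pi}\int_{\{\Theta=h\}}\frac{v}{|\nabla\Theta|}\,d\mathcal H^1 .
\]
By the coarea formula, $z$ and $F$ are absolutely continuous, with $z'=\langle1\rangle$ and $F'=-\mu h\langle\sigma\rangle$. Test \eqref{eq:eig} with $(\Theta-h)_+$ and differentiate in $h$. This gives $F=\langle\sigma|\nabla\Theta|^2\rangle$ for almost every $h$. The isoperimetric inequality on $S$ and the Cauchy--Schwarz inequality yield
\[
 1-z^2\le\langle|\nabla\Theta|\rangle^2\le F\,\langle1/\sigma\rangle .
\]
So $y:=F/h$ satisfies
\[
 -y'=\mu\langle\sigma\rangle+\frac{y^2}F\le\Big\langle\frac34\sigma+\frac{y^2}{\sigma(1-z^2)}\Big\rangle\le H(z,y)\,z' .
\]
On each interval $[h_0,\bar h]$ with $h_0>0$, both $y$ and $Y(z)$ are $O(1-z)$. Hence $|H(z,y)-H(z,Y(z))|\le C|y-Y(z)|$ there. Both functions vanish at $\bar h$, so Gronwall's inequality gives $y\le Y(z)$ on $(0,\bar h]$. But $Y$ is bounded, while $y\to\infty$ as $h\to0$. This is a contradiction.
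\end{proof}

\begin{theorem}\label{thm:threshold}
Let $d=3$ and fix $\D$, $\beta_1$ and $\beta_2$. The following are equivalent.
\begin{itemize}
\item[(a)] For every $\psi$ satisfying Assumption A, and all data $f,g,w_1,w_2$ as in the introduction, $t\mapsto J(\Omega_t)$ is differentiable at $0$.
\item[(b)] $K<K_*$.
\end{itemize}
If $K\ge K_*$, there are a load and an axially symmetric neck for which the compliance has infinite slope.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:iso} and Theorem~\ref{thm:diff} show that (b) implies (a).

Let $K\ge K_*$ and choose $z_0$ with $\mathcal K(z_0)=K$. Take $q$ with $b_1=b_2$ such that the better conductor fills the caps $\{|\theta_3|>z_0\}$. Let $\Theta$ be odd in $\theta_3$, equal to $Q(\theta_3)/Q(z_0)$ for $|\theta_3|\le z_0$, and equal to $P(\theta_3)/P(z_0)$ for $\theta_3\ge z_0$. The flux condition at $z_0$ is $KP'/P=Q'/Q$, and it holds by the choice of $z_0$. So $\lambda=\frac12$ is an exponent. We normalise $\Theta$ and include it in the basis. By \eqref{eq:nuaxi}, $\nu=\frac34b_1$.

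We may assume $0\in\D$. Put $\psi(x,t):=q(x)+\phi(|x|^2)-t$. Here $\phi$ is smooth and convex, vanishes near $0$, and is so large further out that $\psi(\cdot,0)>0$ on $\partial\D$. At a zero of $\psi(\cdot,0)$ where $\phi>0$ we have $x\cdot\nabla\psi=2(|x|^2\phi'-\phi)>0$. Where $\phi=0$ we have $\nabla\psi=\nabla q$. So the origin is the only critical zero, and we may take $T_t=\mathrm{id}$ and $\tau=t$.

Let $U=r^{1/2}\Theta$ and $f:=-\Div(\beta^0\nabla(\chi U))=-\beta^0(2\nabla\chi\cdot\nabla U+U\Delta\chi)$. The second equality holds because $\chi$ is radial, and it shows that $f$ is bounded. With $g=0$, $w_1=f$ and $w_2=0$ we get $u=p=\chi U$. Theorems~\ref{thm:J3} and~\ref{thm:inner}(b) give
\[
 J(\Omega_t)=J(\Omega)+\tfrac18(b_1-b_3)\,t\ln|t|+O(|t|).
\]
Since $b_1$ and $b_3$ have opposite signs, (a) fails.
\end{proof}

\section*{Conclusion}
We have expanded two-phase conductivity functionals at the nondegenerate saddles of a level set function. Together with the classical topological derivative, this covers both kinds of generic interior topological change. In the plane a Taylor calculus like that of \cite{St} holds, with signed fractional powers of the critical values in place of the volumes. In dimension three the cost is always differentiable if the contrast is below $K_*$, and it need not be otherwise.

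The explicit constants rely on separation of variables for a scalar isotropic equation. Elasticity, void phases, tangential contact of two holes, and contact with $\partial\D$ are not covered by our results.

\end{document}
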